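\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Ga}{\mathbf{\Gamma}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bLa}{\mathbf{\Lambda}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The Exact Stability Condition for Real-Time Remote Estimation with Hybrid~ARQ over Finite-State Markov Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
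\maketitle

\begin{abstract}
A remote estimator can track an unstable linear process only if fresh data reach it often enough. Huang, Liu, Shirvanimoghaddam, Li and Vucetic gave a sufficient condition under which a sensor using hybrid automatic repeat request (HARQ) has an optimal transmission policy with bounded mean squared error (MSE). In this paper, we find the necessary and sufficient condition. We work in their model, with the usual Kalman filter assumptions, an irreducible finite-state Markov channel known to the sensor, and decisions that do not depend on the measured values. The HARQ error probabilities are arbitrary. The MSE can be bounded if and only if $\lambda^\star\rho^2(\bA)<1$, where $\bA$ is the state transition matrix and $\lambda^\star$ is the infimum of the spectral radii of an explicit family of finite matrices. In that case a stationary and deterministic policy is optimal. Otherwise the MSE of every policy diverges, even at equality. When the error probability depends only on how often a packet has met each channel state, we obtain a closed-form lower bound on $\lambda^\star$, which is exact for static channels and for submultiplicative error probabilities. For every such error model, the closed form is also the exact threshold of a sensor that may interleave sufficiently many HARQ processes.
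\end{abstract}

\section{Introduction}
Wireless control systems rely on a receiver that follows the state of a physical process from packets sent by a sensor. If the process is unstable, the estimation mean squared error (MSE) grows exponentially with the age of the freshest decoded packet. Rare runs of packet errors can then make the average MSE infinite, so the first design question is whether any transmission policy keeps it bounded.

For links without packet combining, this question is settled. Let $\bA$ be the state transition matrix and $\rho(\cdot)$ the spectral radius. With independent packet errors of probability $d$, the MSE is bounded if and only if $d\rho^2(\bA)<1$~\cite{schenato}. Liu \emph{et al.}~\cite{liu22} found the exact condition for Markov fading channels, and it was later extended to several processes and to semi-Markov channels~\cite{liu23,liusemi}. In these works, the error probability in a slot is fixed by the channel.

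Hybrid automatic repeat request (HARQ) changes the problem. The receiver combines the copies of a packet, so the error probability depends on the sensor's past decisions. Huang \emph{et al.}~\cite{huang,huangicc} introduced the problem of choosing between a retransmission and a new packet to minimize the average MSE. Their main result~\cite[Theorems 1 and 3]{huang} is that a stationary and deterministic optimal policy with bounded MSE exists if
\begin{equation}\label{old}
\rho(\bPi\bLa)\,\rho^2(\bA)<1.
\end{equation}
Here $\bPi$ is the channel transition matrix, and the diagonal matrix $\bLa$ holds the \emph{worst} retransmission error probability of each channel state. Nadeem \emph{et al.}~\cite{nadeem} rely on the static form of this result when optimizing partial retransmissions. Soleymani \emph{et al.}~\cite{soleymani} study the structure of optimal retransmission and control policies, and Li \emph{et al.}~\cite{li} optimize preemption for age costs of polynomial growth. To our knowledge, no necessary and sufficient condition was known for the HARQ model of~\cite{huang}.

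Condition~\eqref{old} loses in two ways. It treats every retransmission as if it were the worst one, and it comes from a policy that never abandons a packet. In this paper, we remove both losses. Under the assumptions of Sections~\ref{sec:model} and~\ref{sec:problem}, our contributions are the following.
\begin{itemize}
\item For arbitrary HARQ error probabilities, we define a constant $\lambda^\star\le\rho(\bPi\bLa)$ and prove that the MSE can be bounded if and only if $\lambda^\star\rho^2(\bA)<1$. In that case, one stationary and deterministic policy minimizes the average MSE and is within an additive constant of the optimal total MSE on every finite horizon. Otherwise, the MSE of every policy grows at least linearly in time.
\item We make the condition explicit in the main cases. For a static channel, it is a scalar inequality. For chase combining with the error formula of~\cite{huang}, it is a finite linear feasibility problem, whereas \eqref{old} holds for no unstable process. For error probabilities that do not depend on the order of the channel states and are submultiplicative, it has the form~\eqref{old} with a different diagonal matrix.
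\item For any error probabilities that do not depend on the order of the channel states, we prove that this closed form is the exact condition when the sensor may run any finite number of HARQ processes in parallel. Parallel processes do not enlarge the stability region of a static channel. Under fading, they can raise the critical value of $\rho^2(\bA)$ by an arbitrarily large factor.
\end{itemize}

Several of our tools are classical. The static result is an exponential-cost counterpart of the optimality of fixed cutoffs for restarting randomized algorithms~\cite{luby}. The duality for the smallest spectral radius of matrices with independently chosen rows comes from risk-sensitive control and matrix optimization~\cite{howard,nesterov}. We also use the vanishing discount method~\cite{sennott} and Gelfand theory~\cite{rudin}.

Sections~\ref{sec:model} and~\ref{sec:problem} describe the system and the control problem. Sections~\ref{sec:static} and~\ref{sec:markov} treat static and Markov channels, and Section~\ref{sec:parallel} treats parallel HARQ processes. Section~\ref{sec:num} compares the conditions on examples, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

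\emph{Notations:} $\one_i$ is the $i$th unit vector and $\zero$ is the zero vector. $\|\cdot\|_1$ is the $\ell_1$ norm of a vector. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and maximum row sum norms. We write $\mathbb{N}=\{1,2,\dots\}$, $\mathbb{N}_0=\mathbb{N}\cup\{0\}$, $x^+=\max\{x,0\}$, and $\bz^{\Om}=\prod_i z_i^{\Omega_i}$ with $0^0=1$.

\section{System Model}\label{sec:model}
We use the model of~\cite{huang} and keep most of its notation.

\subsection{Dynamic Process and Smart Sensor}
The state and the measurement obey
\begin{equation}
\mathbf{x}_{k+1}=\bA\mathbf{x}_k+\mathbf{w}_k,\qquad \mathbf{y}_k=\mathbf{C}\mathbf{x}_k+\mathbf{v}_k,
\end{equation}
where $\mathbf{w}_k$ and $\mathbf{v}_k$ are independent zero-mean white Gaussian noises with covariances $\mathbf{Q}_w\succeq0$ and $\mathbf{Q}_v\succ0$. The sensor runs a Kalman filter with output $\hat{\mathbf{x}}^s_k$. We impose the usual conditions for this filter to be stable.

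\begin{assumption}\label{ass}
\normalfont
$(\bA,\mathbf{C})$ is detectable, $(\bA,\mathbf{Q}_w^{1/2})$ is stabilizable, and $\alpha\triangleq\rho^2(\bA)>1$. The filter is in steady state, with posterior error covariance $\bar{\mathbf{P}}_0$.
\end{assumption}

\subsection{Wireless Channel}
The channel state $\Xi_k\in\{1,\dots,B\}$ is an irreducible Markov chain, independent of the process. State $i$ has power gain $u_i>0$. The transition probability from $i$ to $j$ is $p_{i,j}$, which is the $(j,i)$ entry of $\bPi$. The chain may be periodic, and some $p_{i,j}$ may vanish. The sensor knows $\Xi_k$ when it acts in slot $k$. The static channel is the case $B=1$.

We write $\E_i$ for expectation given $\Xi_1=i$, and $\Ga_n\triangleq\sum_{t=1}^n\one_{\Xi_t}$. For $\bZ=\diag(\bz)$ with $\bz\ge\zero$, the $i$th row sum of $(\bZ\bPi^T)^n$ is $\E_i[\bz^{\Ga_n}]$. Hence
\begin{equation}\label{tilt}
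\lim_{n\to\infty}\Big(\max_i\E_i[\bz^{\Ga_n}]\Big)^{1/n}=\rho(\bPi\bZ).
\end{equation}

\subsection{HARQ-Based Communication}
The sensor sends one packet per slot and learns whether it was decoded before the next slot. A packet generated in slot $k$ carries $\hat{\mathbf{x}}^s_k$. The \emph{counter} $\Om\in\mathbb{N}_0^B$ of a packet records how many of its copies have been sent in each channel state. An undecoded packet with counter $\Om$, sent in channel state $i$, fails with probability $\tilde g(\Om,i)\in[0,1]$. Formally, each attempt of each packet has its own uniform random variable on $[0,1]$, independent of everything else, and fails when this variable is below $\tilde g(\Om,i)$.

The function $\tilde g$ is arbitrary. Unlike~\cite{huang}, we do not require a retransmission to be more reliable than a new transmission. The matrix in~\eqref{old} is $\bLa=\diag(\Lambda_1,\dots,\Lambda_B)$ with $\Lambda_i=\sup_{\Om\ne\zero}\tilde g(\Om,i)$.

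We call the scheme \emph{order-free} if there is a function $G$ such that
\begin{equation}
G(\zero)=1,\qquad G(\Om+\one_i)=G(\Om)\,\tilde g(\Om,i)\quad\text{for all }\Om,i.
\end{equation}
Then $G(\Om)$ is the probability that a packet is still undecoded after the copies counted by $\Om$, whatever their order. Every scheme on a static channel is order-free. So are the chase combining (CC) and incremental redundancy models of~\cite{huang}. The CC model, based on the normal approximation~\cite{ppv} with $L$ symbols and rate $R$, is given for $\Om\ne\zero$ by
\begin{equation}\label{cc}
G(\Om)=Q\Big(\psi\big(1+\mathsf{SNR}\textstyle\sum_i\Omega_iu_i\big)\Big),\qquad
\displaystyle\psi(\sigma)=\frac{\sqrt L\,\big(\log_2\sigma+\frac{\log_2L}{L}-R\big)}{\sqrt{1-\sigma^{-2}}\,\log_2e}.
\end{equation}
Here $Q$ is the Gaussian tail function and $\mathsf{SNR}>0$. We take $LR\ge\log_2L$, which makes $\psi$ increasing.

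\subsection{State Estimation at the Receiver}
Suppose that the freshest packet decoded before slot $k$ was generated in slot $k-q_k$. We call $q_k\ge1$ the \emph{age}. The receiver uses the estimate $\bA^{q_k}\hat{\mathbf{x}}^s_{k-q_k}$, whose MSE is $c(q_k)$, where~\cite{schenato,huang}
\begin{equation}
c(q)\triangleq\Tr\big(f^q(\bar{\mathbf{P}}_0)\big),\qquad f(\mathbf{X})\triangleq\bA\mathbf{X}\bA^T+\mathbf{Q}_w .
\end{equation}

\section{Optimal Transmission Control: Problem Formulation}\label{sec:problem}
\subsection{Transmission-Control Policy}
In slot $k$, the sensor either sends a new packet ($a_k=0$) or retransmits the packet of the previous slot ($a_k=1$). After a success it must send a new packet. A policy may be randomized, and may use the whole history of channel states, actions and acknowledgments. As in~\cite{huang}, it does not use the measured values.

\subsection{MDP Formulation}
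Let $\Om_k$ be the counter, at the start of slot $k$, of the packet sent in slot $k-1$. The triple $s_k=(\Om_k,q_k,\Xi_k)$ is the state of a Markov decision process (MDP) on
\[
\mathbb{S}=\{(\Om,q,i):1\le\|\Om\|_1\le q,\ 1\le i\le B\}.
\]
The last transmission was successful exactly when $\|\Om\|_1=q$, and in such a state only $a=0$ is allowed. Under action $a$, the state $(\Om,q,i)$ moves to
\begin{equation}
\begin{aligned}
&(a\Om+\one_i,\ q+1,\ j)&&\text{with probability }\tilde g(a\Om,i)\,p_{i,j},\\
&(a\Om+\one_i,\ a\|\Om\|_1+1,\ j)&&\text{with probability }(1-\tilde g(a\Om,i))\,p_{i,j}.
\end{aligned}
\end{equation}
The initial state $s_1$ is arbitrary and fixed. The problem is to minimize
\begin{equation}\label{problem}
\zeta(\pi)\triangleq\limsup_{K\to\infty}\frac{S_K(\pi)}{K},\qquad S_K(\pi)\triangleq\sum_{k=1}^K\E[c(q_k)],
\end{equation}
over policies $\pi$. The system is \emph{stabilizable} if $\zeta(\pi)<\infty$ for some $\pi$.

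\section{Optimal Policy: Static Channel}\label{sec:static}
For a static channel, let $g(r)\triangleq\tilde g(r-1,1)$ be the error probability of the $r$th attempt. Condition~\eqref{old} reads $\rho^2(\bA)\sup_{r>1}g(r)<1$. The exact condition is as follows.

\begin{theorem}\label{thm:static}
\normalfont
For the static channel, problem~\eqref{problem} has a stationary and deterministic optimal policy with finite average MSE if and only if
\begin{equation}\label{static}
g(1)g(2)\cdots g(r)\,\rho^{2r}(\bA)<1\quad\text{for some }r\in\mathbb{N}.
\end{equation}
If \eqref{static} fails, then $\E[c(q_k)]\to\infty$ under every policy.
\end{theorem}
\begin{proof}
For $B=1$, Theorem~\ref{thm:closed} below gives $\lambda^\star=\inf_r(g(1)\cdots g(r))^{1/r}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
\normalfont
The worst retransmission is replaced by the best geometric mean of the first $r$ attempts. In particular, if $g(r)\to0$, then \eqref{static} holds for every $\bA$, however unreliable the first few attempts are.
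\end{remark}

\section{Optimal Policy: Markov Channel}\label{sec:markov}
Under fading, the decision to abandon a packet may depend on the channel states that the packet has met.

\subsection{Restart Rules}
For $m\in\mathbb{N}\cup\{\infty\}$, let $\mathcal{X}_m$ be the set of pairs $(\Om,i)$ with $\Om\in\mathbb{N}_0^B$ and $\|\Om\|_1\le m$. A \emph{restart rule of depth} $m\in\mathbb{N}$ is a map $\varphi:\mathcal{X}_\infty\to\{0,1\}$ that vanishes when $\|\Om\|_1\ge m$. It defines a policy $\pi_\varphi$, which takes action $\varphi(\Om_k,\Xi_k)$ after a failure and action $0$ after a success.

Let $\bM_\varphi$ be the square matrix indexed by $\mathcal{X}_m$ with entries
\begin{equation}
\bM_\varphi\big[(\Om,i),(a\Om+\one_i,j)\big]=\tilde g(a\Om,i)\,p_{i,j},\qquad a=\varphi(\Om,i),
\end{equation}
and zeros elsewhere. The row sums of $\bM_\varphi^n$ are the probabilities of $n$ consecutive failures under $\varphi$. Define
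\begin{equation}\label{lamstar}
\lambda_m\triangleq\min_{\varphi\text{ of depth }m}\rho(\bM_\varphi),\qquad
\lambda^\star=\lambda_\infty\triangleq\inf_{m\in\mathbb{N}}\lambda_m\in[0,1].
\end{equation}
The next result describes these numbers by linear inequalities, so the rules need not be enumerated.

\begin{proposition}\label{prop:dual}
\normalfont
(i) Let $m\in\mathbb{N}\cup\{\infty\}$ and $\lambda>0$. Then $\lambda\le\lambda_m$ if and only if some nonzero $v:\mathcal{X}_m\to[0,\infty)$ satisfies
\begin{equation}\label{lp}
\lambda\,v(\Om,i)\le\tilde g(a\Om,i)\sum_jp_{i,j}\,v(a\Om+\one_i,j)
\end{equation}
for all $(\Om,i)\in\mathcal{X}_m$ and all $a\in\{0,1\}$ with $a\|\Om\|_1<m$.

(ii) If $m\in\mathbb{N}$ and $\tilde g(\Om,i)\ge\tilde g(\zero,i)$ for all $i$ and all $\|\Om\|_1\ge m$, then $\lambda^\star=\lambda_m$.

(iii) $\lambda^\star\le\rho(\bPi\bLa)$.
\end{proposition}
\begin{proof}
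See Appendix A.
\end{proof}

\subsection{Optimal Policy: Exact Condition of Existence}
Our main result is the following.

\begin{theorem}\label{thm:main}
\normalfont
Under Assumption~\ref{ass}, for any irreducible finite-state Markov channel and any $\tilde g$, the system is stabilizable if and only if
\begin{equation}\label{main}
\lambda^\star\rho^2(\bA)<1.
\end{equation}

(i) If \eqref{main} holds, there is a stationary and deterministic policy $\pi^\star$ that is optimal for problem~\eqref{problem} from every initial state. Its average MSE $\zeta^\star$ is finite and independent of the initial state, and $\sup_k\E[c(q_k)]<\infty$. Moreover, there is a constant $\kappa$ such that
\begin{equation}\label{horizon}
S_K(\pi^\star)\le S_K(\pi)+\kappa\,c(q_1)\quad\text{for every policy $\pi$ and every $K$.}
\end{equation}

(ii) If \eqref{main} fails, there is $\delta>0$ such that every policy satisfies
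\begin{equation}\label{diverge}
\E[c(q_K)]\ge\delta\sum_{n=0}^{K-B}\big(\lambda^\star\rho^2(\bA)\big)^n\ge\delta\,(K-B+1),\qquad K\ge B.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
\normalfont
By Proposition~\ref{prop:dual}(iii), condition~\eqref{old} implies~\eqref{main}. Both outcomes of the test have certificates. A restart rule with $\alpha\rho(\bM_\varphi)<1$ proves stabilizability, and a nonzero nonnegative solution of~\eqref{lp} with $m=\infty$ and $\lambda=1/\alpha$ rules it out.
\end{remark}

When Proposition~\ref{prop:dual}(ii) applies, the test is a linear feasibility problem in $B\binom{m+B}{B}$ variables: add the constraint that $v$ sums to one to~\eqref{lp}, with $\lambda=1/\alpha$. The system is stabilizable exactly when this problem is infeasible. This covers HARQ limited to $m$ rounds, by setting $\tilde g(\Om,i)=1$ for $\|\Om\|_1\ge m$. It also covers the CC model with no limit on the rounds.

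\begin{corollary}\label{cor:cc}
\normalfont
For the CC model~\eqref{cc}, we have $\lambda^\star=\lambda_m<1$ for some finite $m$, whereas $\rho(\bPi\bLa)=1$.
\end{corollary}
\begin{proof}
As $\sigma\to\infty$, we have $\psi(\sigma)\to\infty$, $\psi(\sigma)=O(\log\sigma)$ and $\psi'(\sigma)=O(1/\sigma)$. Also $|Q'(x)|/Q(x)\le x+1/x$ for $x>0$. So the derivative of $\ln Q(\psi(\sigma))$ tends to zero, and $\tilde g(\Om,i)\to1$ as $\|\Om\|_1\to\infty$. Thus $\bLa$ is the identity. Since $\tilde g(\zero,i)<1$, Proposition~\ref{prop:dual}(ii) applies for large $m$, and $\lambda^\star\le\lambda_1\le\max_i\tilde g(\zero,i)<1$.
\end{proof}

The corollary takes~\eqref{cc} as the error model for every number of rounds. It makes no claim about the accuracy of the normal approximation in that range.

\subsection{Stability Condition: A Closed Form}
For an order-free scheme, define
\begin{equation}\label{lamcirc}
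\mathcal{Z}\triangleq\big\{\bz\in[0,1]^B:\bz^{\Om}\le G(\Om)\text{ for all }\Om\in\mathbb{N}_0^B\big\},\qquad
\lambda^\circ\triangleq\max_{\bz\in\mathcal{Z}}\rho\big(\bPi\diag(\bz)\big).
\end{equation}
The set $\mathcal{Z}$ is compact and contains $\zero$, so the maximum exists. A point of $\mathcal{Z}$ describes a fictitious link without combining, with error probability $z_i$ in state $i$, that is at least as reliable as the HARQ link on every sequence of channel states. The number $\lambda^\circ$ belongs to the worst such link.

\begin{theorem}\label{thm:closed}
\normalfont
For an order-free scheme, $\lambda^\circ\le\lambda^\star$. Equality holds in each of the following cases.

(a) $B=1$. Then $\lambda^\star=\inf_{r\ge1}G(r)^{1/r}$.

(b) $G$ is submultiplicative, i.e., $G(\Om+\Om')\le G(\Om)G(\Om')$ for all $\Om,\Om'$.

(c) There are $\bz\in[0,1]^B$ and $\kappa\ge1$ such that $\bz^{\Om}\le G(\Om)\le\kappa\bz^{\Om}$ for all $\Om$. Then $\lambda^\star=\rho(\bPi\diag(\bz))$.
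\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
\normalfont
Case (b) holds whenever the scheme is order-free and $\tilde g(\Om,i)$ is nonincreasing in each coordinate of $\Om$. Case (c) with $\kappa=1$ is a link without combining, for which \eqref{main} becomes the condition of~\cite[Theorem 1]{liu22}.
\end{remark}

\subsection{Suboptimal Policy}
The policy $\pi^\star$ is a table on an infinite state space. A finite table suffices up to an exponentially small loss.

\begin{proposition}\label{prop:sub}
\normalfont
Let \eqref{main} hold, and fix a restart rule $\varphi$ with $\alpha\rho(\bM_\varphi)<1$. Let $\pi_N$ follow the policy $\pi^\star$ constructed in Appendix B when $q<N$, and follow $\pi_\varphi$ when $q\ge N$. There is $\eta>1$ such that $\zeta(\pi_N)\le\zeta^\star+O(\eta^{-N})$ as $N\to\infty$.
\end{proposition}
\begin{proof}
See Appendix D.
\end{proof}

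\section{Stability Condition: Parallel HARQ Processes}\label{sec:parallel}
So far a new packet erases the copies of the previous one. Suppose now that the sensor may, in each slot, send a new packet or retransmit \emph{any} undecoded packet. The receiver keeps a separate buffer and counter for each packet, and uses the freshest decoded one. There is still one transmission per slot. For this system, the closed form~\eqref{lamcirc} is exact with no further condition on $G$.

\begin{theorem}\label{thm:parallel}
\normalfont
Let Assumption~\ref{ass} hold, and consider an order-free scheme on an irreducible finite-state Markov channel. With parallel HARQ processes, the system is stabilizable if and only if
\begin{equation}\label{par}
\rho^2(\bA)\max_{\bz\in\mathcal{Z}}\rho\big(\bPi\diag(\bz)\big)<1.
\end{equation}
If \eqref{par} holds, a causal policy achieves $\sup_k\E[c(q_k)]<\infty$ with a finite number of buffers, which depends on the system. If \eqref{par} fails, then $\E[c(q_k)]\to\infty$ under every policy, even with unlimited buffers and advance knowledge of all channel states.
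\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{remark}
\normalfont
The best way to group slots into packets depends on future channel states. The policy in Appendix E avoids this difficulty by computing the best grouping of each past block, and carrying it out later in slots with the same channel states. In the three cases of Theorem~\ref{thm:closed}, one buffer already achieves~\eqref{par}.
\end{remark}

\section{Numerical Results}\label{sec:num}
We evaluate the conditions for four links. Table~\ref{tab} lists the critical value of $\rho^2(\bA)$ for each condition. All entries come from closed-form expressions. The first three links satisfy the assumption of~\cite{huang} that every retransmission is more reliable than a new transmission.

\begin{table}[t]
\centering
\caption{Critical values of $\rho^2(\bA)$, rounded to two decimals.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
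\hline
Link & No retransmission & Condition of~\cite{huang} & Exact, one process & Exact, parallel processes\\
 & $1/\lambda_1$ & $1/\rho(\bPi\bLa)$ & $1/\lambda^\star$ & $1/\lambda^\circ$\\ \hline
1 & $5$ & $10$ & $\infty$ & $\infty$\\
2 & $1.11$ & $1.25$ & $3.33$ & $3.33$\\
3 & $1.18$ & $2.48$ & $12.41$ & $12.41$\\
4 & $1.98$ & $1$ & $13.65$ & $18.18$\\ \hline
\end{tabular}
\end{table}

\subsection{Static Channel}
\emph{Link 1} has $g(r)=0.2\cdot0.5^{r-1}$, a geometric model of the kind used in~\cite{ceran}. Here $\lambda^\star=0$, so every process satisfying Assumption~\ref{ass} can be tracked.

\emph{Link 2} has $g(1)=0.9$, $g(2)=0.1$ and $g(r)=0.8$ for $r\ge3$. Then $\lambda^\star=0.3$, attained by abandoning each packet after two attempts. Abandoning helps here even though a third attempt is more reliable than a first one.

\subsection{Markov Channel}
\emph{Link 3} uses the channel of~\cite[Section VI]{huang}, with $u_1=2$, $u_2=1$ and $p_{1,1}=p_{2,2}=0.8$. We take $G(\Om)=\min\{1,\,50\cdot10^{-(2\Omega_1+\Omega_2)}\}$, an exponential error curve of the type in~\cite{lzg} applied to the combined gain. Theorem~\ref{thm:closed}(c) with $\bz=(0.01,0.1)$ gives $\lambda^\star\approx0.08055$. On the other hand, $\bLa=\diag(0.05,0.5)$, so $\rho(\bPi\bLa)=5\lambda^\star$. The matrix $\bA=\left[\begin{smallmatrix}2.4&0.2\\0.2&0.8\end{smallmatrix}\right]$ of~\cite{huang} has $\rho^2(\bA)\approx5.88$. It satisfies~\eqref{main} but not~\eqref{old}.

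\emph{Link 4} has the same gains, independent channel states with $\Prb[\Xi_k=2]=p\in(0,1)$, and an error floor $\epsilon\in(0,1)$. That is, $G(\Om)=\epsilon$ if $2\Omega_1+\Omega_2\ge2$, and $G(\Om)=1$ otherwise. Then $\mathcal{Z}=[0,\epsilon]\times[0,\sqrt\epsilon]$, and
\[
\lambda^\circ=(1-p)\epsilon+p\sqrt\epsilon .
\]
To find $\lambda^\star$, fix a channel path and start with a new packet. A restart rule fails $n$ times in a row with probability $\epsilon^J$, where $J$ is the number of its packets that collect a gain of at least $2$. The rule that retransmits only when $\Om=\one_2$ maximizes $J$ on every path, because by induction its $j$th such packet reaches that gain no later than under any other rule. For this rule, average over the channel state and distinguish only whether the next transmission is new. The failure probabilities are then the row sums of the powers of $\left[\begin{smallmatrix}(1-p)\epsilon&p\\ \epsilon&0\end{smallmatrix}\right]$, so
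\[
\lambda^\star=\tfrac12\Big((1-p)\epsilon+\sqrt{(1-p)^2\epsilon^2+4p\epsilon}\Big).
\]
Table~\ref{tab} uses $p=0.5$ and $\epsilon=0.01$. With $\epsilon=p^2$, we get $\lambda^\star/\lambda^\circ\ge1/(2\sqrt p)$, which is unbounded as $p\to0$. Thus equality in Theorem~\ref{thm:closed} can fail, and the gain from parallel processes can be arbitrarily large.

\section{Conclusions}\label{sec:con}
We have determined when HARQ-based remote estimation over an irreducible finite-state Markov channel can be stabilized, and shown that a stationary and deterministic optimal policy exists throughout that region. For order-free schemes, we have also found the exact condition with parallel HARQ processes, and identified cases where a single process does as well. The results assume perfect feedback, a known current channel state, and decisions that ignore the measured values. We have not determined the threshold for a prescribed number of buffers greater than one, beyond the bounds $\lambda^\circ$ and $\lambda^\star$.

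\section*{Appendix A: Proof of Proposition~\ref{prop:dual}}
Call a nonnegative solution of~\eqref{lp} \emph{normalized} if
\begin{equation}\label{norm}
v(\Om,i)\le v(\zero,i)\ \text{ for all }(\Om,i),\qquad\max_iv(\zero,i)=1.
\end{equation}
Every nonzero nonnegative solution yields a normalized one. Indeed, the right-hand side of~\eqref{lp} for $a=0$ does not depend on $\Om$. It is the only constraint on $v(\zero,i)$, and $v(\zero,i)$ appears on no right-hand side. So we may replace $v(\zero,i)$ by the finite number $\sup_{\Om}v(\Om,i)$ and then rescale. A normalized solution satisfies
\begin{equation}\label{idle}
\lambda v(\zero,i)\le\tilde g(\zero,i)\sum_jp_{i,j}v(\zero,j)\le\sum_jp_{i,j}v(\zero,j).
\end{equation}

\emph{Part (i), finite $m$.} A nonzero nonnegative solution has $\bM_\varphi v\ge\lambda v$ for every rule of depth $m$. Then $\bM_\varphi^nv\ge\lambda^nv$ for all $n$, so $\rho(\bM_\varphi)\ge\lambda$.

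Conversely, let $\lambda\le\lambda_m$. Let $(\mathcal{T}v)(\Om,i)$ be the minimum of the right-hand side of~\eqref{lp} over the allowed $a$. For $\epsilon>0$, the map $v\mapsto(\mathcal{T}v+\epsilon)/\|\mathcal{T}v+\epsilon\|_1$ sends the probability simplex on $\mathcal{X}_m$ continuously into itself. By Brouwer's theorem, there are a strictly positive $v_\epsilon$ in the simplex and a number $\xi_\epsilon$ with $\mathcal{T}v_\epsilon+\epsilon=\xi_\epsilon v_\epsilon$. The minimizing actions define a rule $\varphi$ of depth $m$ with $\bM_\varphi v_\epsilon\le\xi_\epsilon v_\epsilon$. Since $v_\epsilon$ is positive, $\xi_\epsilon\ge\rho(\bM_\varphi)\ge\lambda$. Hence $\lambda v_\epsilon\le\mathcal{T}v_\epsilon+\epsilon$, and any limit point of $v_\epsilon$ as $\epsilon\to0$ is a nonzero solution.

\emph{Part (i), $m=\infty$.} A normalized solution on $\mathcal{X}_\infty$ restricts to a nonzero solution on each $\mathcal{X}_m$, so $\lambda\le\lambda^\star$. Conversely, if $\lambda\le\lambda^\star$, take a normalized solution for each finite $m$. All values lie in $[0,1]$, so a subsequence converges pointwise. Each inequality involves finitely many values, and so the limit satisfies~\eqref{lp} and~\eqref{norm} on $\mathcal{X}_\infty$.

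\emph{Part (ii).} We may assume $\lambda_m>0$. Take a normalized solution on $\mathcal{X}_m$ with $\lambda=\lambda_m$, and set $v(\Om,i)=v(\zero,i)$ for all $\|\Om\|_1\ge m$. No existing value decreases, so the inequalities with $\|\Om\|_1<m$ remain true. For $\|\Om\|_1\ge m$, the inequality with $a=0$ is the one at $(\zero,i)$. The inequality with $a=1$ follows from the first inequality in~\eqref{idle} and $\tilde g(\Om,i)\ge\tilde g(\zero,i)$. Part (i) now gives $\lambda_m\le\lambda^\star$.

\emph{Part (iii).} Suppose $\lambda^\star>0$, and take a normalized solution on $\mathcal{X}_\infty$ with $\lambda=\lambda^\star$. Start from a pair $(\zero,i)$ with $v(\zero,i)=1$, apply~\eqref{lp} $n$ times with $a=1$, and use $v\le1$. This gives
\begin{equation}\label{never}
(\lambda^\star)^n\le\max_i\E_i\Big[\prod_{t=1}^n\tilde g(\Ga_{t-1},\Xi_t)\Big],\qquad n\in\mathbb{N},
\end{equation}
which also holds when $\lambda^\star=0$. The product is at most $\prod_{t=2}^n\Lambda_{\Xi_t}$. Taking $n$th roots and using~\eqref{tilt} completes the proof. \hfill$\square$

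\section*{Appendix B: Proof of Theorem~\ref{thm:main}}
The proof has five steps. We first give two lemmas and prove part (ii). We then construct a drift function, bound the discounted problems uniformly in the discount factor, and pass to the average cost.

\emph{Step 1. Two lemmas.}
\begin{lemma}\label{lem:cost}
\normalfont
The function $c$ is positive and nondecreasing, and $c(q)^{1/q}\to\alpha$. There is a constant $\kappa_0$ such that, for $q\ge1$ and $t\ge0$,
\begin{equation}\label{cost}
\alpha^q\le\kappa_0c(q),\qquad c(q+t)\le\kappa_0\,c(q)\,c(t+1).
\end{equation}
\end{lemma}
\begin{proof}
The posterior covariance $\bar{\mathbf{P}}_0$ is at most the prior covariance $f(\bar{\mathbf{P}}_0)$, and $f$ preserves the semidefinite order. So $c$ is nondecreasing. We have
\begin{equation}\label{cexp}
c(q)=\|\bA^q\bar{\mathbf{P}}_0^{1/2}\|_F^2+\sum_{j=0}^{q-1}\|\bA^j\mathbf{Q}_w^{1/2}\|_F^2 .
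\end{equation}
Assumption~\ref{ass} forces $\mathbf{Q}_w\ne0$, so $c(1)>0$. Choose $\mathbf{F}$ such that $\bA_0=\bA-\mathbf{Q}_w^{1/2}\mathbf{F}$ has spectral radius below one. The identity $\bA^q=\bA_0^q+\sum_{j=0}^{q-1}\bA^j\mathbf{Q}_w^{1/2}\mathbf{F}\bA_0^{q-1-j}$ and the Cauchy--Schwarz inequality give
\[
\|\bA^q\|_2\le\|\bA_0^q\|_2+\sqrt{c(q)}\,\Big(\sum_{l\ge0}\|\mathbf{F}\bA_0^l\|_2^2\Big)^{1/2}.
\]
Hence $\alpha^q\le\|\bA^q\|_2^2\le\kappa'c(q)$ for a constant $\kappa'$. Since $f^q(\mathbf{X})=\bA^q\mathbf{X}(\bA^q)^T+f^q(0)$, we also have
\[
c(q+t)\le c(q+t+1)\le\|\bA^q\|_2^2\,c(t+1)+c(q).
\]
This proves~\eqref{cost} with $\kappa_0=\kappa'+1/c(1)$. The limit follows from~\eqref{cost}, \eqref{cexp} and $\|\bA^j\|_2^{2/j}\to\alpha>1$.
\end{proof}

\begin{lemma}\label{lem:div}
\normalfont
Let $\lambda\in(0,1]$ and $\mathbf{e}\in[0,1]^B$ satisfy $\max_ie_i=1$ and $\lambda e_i\le\sum_jp_{i,j}e_j$ for all $i$. Suppose that
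\begin{equation}\label{tail}
\Prb[q_{k+n}>n]\ge\lambda^n\,\E[e_{\Xi_k}]\quad\text{for all }k\ge1,\ n\ge0.
\end{equation}
Then $\E[c(q_K)]\ge\delta\sum_{n=0}^{K-B}(\alpha\lambda)^n$ for $K\ge B$, where $\delta>0$ depends only on $\lambda$, the process and the channel.
\end{lemma}
\begin{proof}
Let $e_{i_0}=1$, and let $p_{\min}$ be the smallest positive transition probability. By irreducibility, the chain visits $i_0$ during any $B$ consecutive slots with probability at least $p_{\min}^{B-1}$. So for $k\ge B$, some $t\in\{k-B+1,\dots,k\}$ has $\E[e_{\Xi_t}]\ge p_{\min}^{B-1}/B$. Since $\E[e_{\Xi_{t+1}}]\ge\lambda\E[e_{\Xi_t}]$ for all $t$, it follows that $\E[e_{\Xi_k}]\ge(\lambda p_{\min})^{B-1}/B$. Now use~\eqref{tail} with $k=K-n$ in
\[
\kappa_0\E[c(q_K)]\ge\E[\alpha^{q_K}]\ge(\alpha-1)\sum_{n=0}^{K-B}\alpha^n\,\Prb[q_K>n].\qedhere
\]
\end{proof}

\emph{Step 2. Proof of part (ii).}
Here $\lambda^\star\ge1/\alpha>0$. Let $v$ be a normalized solution of~\eqref{lp} on $\mathcal{X}_\infty$ with $\lambda=\lambda^\star$. Fix a policy and a slot $k$, and call a packet \emph{recent} if it is generated in slot $k$ or later. For $t\ge k$, let $I_t$ be the indicator that no recent packet has been decoded before slot $t$, which is the event $q_t>t-k$. Put $\bar\Om_t=\Om_t$ if the packet sent in slot $t-1$ is recent, and $\bar\Om_t=\zero$ otherwise. We claim that
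\begin{equation}\label{submart}
\E\big[I_{t+1}\,v(\bar\Om_{t+1},\Xi_{t+1})\big]\ge\lambda^\star\,\E\big[I_t\,v(\bar\Om_t,\Xi_t)\big].
\end{equation}
Condition on the history up to and including $a_t$. If $I_t=0$, there is nothing to prove. If $I_t=1$ and a recent packet is sent, the conditional inequality is~\eqref{lp} at $(\bar\Om_t,\Xi_t)$ with $a=a_t$. If $I_t=1$ and an older packet is retransmitted, then $I_{t+1}=1$ and $\bar\Om_t=\bar\Om_{t+1}=\zero$, and the inequality is~\eqref{idle}.

Since $I_k=1$, $\bar\Om_k=\zero$ and $v\le1$, iterating~\eqref{submart} gives~\eqref{tail} with $e_i=v(\zero,i)$. Lemma~\ref{lem:div} yields~\eqref{diverge}, so no policy has finite average MSE.

\emph{Step 3. A drift function.}
From now on \eqref{main} holds. Fix a rule $\varphi$, of depth $m$ say, with $\alpha\rho(\bM_\varphi)<1$. In Steps 3 and 4, time is counted from $t=0$ and the starting state is $s=(\Om,q,i)$. We regard $c$ as a function on $\mathbb{S}$. We write $P_a$ for the transition operator of action $a$, and $P_\pi$ for that of a stationary policy $\pi$. Let $D\in\mathbb{N}\cup\{\infty\}$ be the number of transmissions up to and including the first success. The age at time $t<D$ is then $q+t$.

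Under $\pi_\varphi$, the probability $\Prb[D>t]$ is a row sum of $\bM_\varphi^t$. The row is $(\zero,i)$ if the first action is $0$, and $(\Om,i)$ otherwise. Define
\[
V(s)\triangleq\E^{\pi_\varphi}\Big[\sum_{t<D}c(q+t)\Big].
\]
By Lemma~\ref{lem:cost},
\begin{equation}\label{Vbound}
c\le V\le\kappa_1c,\qquad\kappa_1\triangleq\kappa_0\sum_{t\ge0}c(t+1)\|\bM_\varphi^t\|_\infty<\infty .
\end{equation}
If $s'$ is the next state, then
\begin{equation}\label{Vfail}
\E^{\pi_\varphi}[V(s');\text{ failure}]=V(s)-c(q).
\end{equation}
A success under $\pi_\varphi$ leaves an age of at most $m$. With $b\triangleq\kappa_1c(m)$, we therefore have
\begin{equation}\label{drift}
c+P_{\pi_\varphi}V\le V+b.
\end{equation}

\emph{Step 4. Uniform bounds for the discounted problems.}
For $\beta\in(0,1)$, let $J_\beta(s)$ be the infimum of $\E[\sum_{t\ge0}\beta^tc(q_t)]$ over all policies. We use a standard fact on MDPs with countably many states, finitely many actions and nonnegative costs~\cite[Chapter 4]{sennott}: the equation $J_\beta=c+\beta\min_aP_aJ_\beta$ holds, and a stationary policy $\pi_\beta$ that attains the minimum is optimal for the discounted cost.

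Iterating~\eqref{drift} gives $J_\beta\le V+b/(1-\beta)$. Let $\mu_\beta$ be the minimum of $J_\beta$ over the finitely many states of age one. Let $s_\beta$ attain it, and let $i_\beta$ be the channel state of $s_\beta$. Then
\begin{equation}\label{mubound}
0\le(1-\beta)\mu_\beta\le\kappa_1c(1)+b\le2b.
\end{equation}
We bound $h_\beta\triangleq J_\beta-\mu_\beta$ on both sides, using the following coupling. A policy that starts with a new packet can be copied from any other starting state with the same channel state. The two runs have the same actions and outcomes. Their ages differ by the initial difference for $t<D$ and agree for $t\ge D$.

\emph{Lower bound.} From a state that follows a success, every policy starts with a new packet. Copying it from a state of age one cannot increase the cost, so $J_\beta\ge\mu_\beta$ at all states that follow a success. Run $\pi_\beta$ from any $s$ until time $D$, and use $\beta^D=1-(1-\beta)\sum_{t<D}\beta^t$, with $\beta^\infty=0$. By~\eqref{mubound},
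\begin{equation}\label{hlow}
h_\beta(s)\ge\E^{\pi_\beta}\Big[\sum_{t<D}\beta^t\big(c(q+t)-2b\big)\Big]
\ge\frac12\,\E^{\pi_\beta}\Big[\sum_{t<D}\beta^tc(q+t)\Big]-\kappa_2,
\end{equation}
where $\kappa_2\triangleq\sum_{n\ge1}(2b-c(n)/2)^+<\infty$. In particular, $h_\beta\ge c/2-\kappa_2$.

\emph{Upper bound.} Since $h_\beta(s_\beta)=0$, inequality~\eqref{hlow} shows that the run of $\pi_\beta$ from $s_\beta$ satisfies
\[
\E^{\pi_\beta}\Big[\sum_{t<D}\beta^tc(t+1)\Big]\le2\kappa_2 .
\]
Copy this run from a state $(\Om,q,i_\beta)$. The costs agree from time $D$ on, so~\eqref{cost} gives
\begin{equation}\label{copy}
J_\beta(\Om,q,i_\beta)\le\mu_\beta+2\kappa_0\kappa_2\,c(q).
\end{equation}
From a general state $s$, follow $\pi_\varphi$ until the first time $H\ge0$ at which the channel is in state $i_\beta$, and then act optimally. By irreducibility, $\E[H]\le\bar H$ for a constant $\bar H$ that depends only on $\bPi$. Apply~\eqref{drift} up to time $\min\{H,n\}$ and let $n\to\infty$. Fatou's lemma gives
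\[
\E^{\pi_\varphi}\Big[\sum_{t<H}c(q_t)+V(s_H)\Big]\le V(s)+b\bar H .
\]
Together with~\eqref{copy} and~\eqref{Vbound}, this yields $h_\beta(s)\le(1+2\kappa_0\kappa_2)(\kappa_1c(q)+b\bar H)$. As $c\ge c(1)>0$, there is $\kappa_3\ge\kappa_1\ge1$, independent of $\beta$, such that
\begin{equation}\label{hboth}
c/2\le h_\beta+\kappa_2\le\kappa_3c .
\end{equation}

\emph{Step 5. Proof of part (i).}
By~\eqref{mubound}, \eqref{hboth} and a diagonal argument, there is a sequence $\beta\uparrow1$ along which $(1-\beta)\mu_\beta$ converges to some $\zeta^\star\in[0,2b]$ and $h_\beta+\kappa_2$ converges pointwise to some $h$. Each state has finitely many successors, so we may take the limit in $(1-\beta)\mu_\beta+h_\beta=c+\beta\min_aP_ah_\beta$. We obtain
\begin{equation}\label{acoe}
\zeta^\star+h=c+\min_aP_ah,\qquad c/2\le h\le\kappa_3c .
\end{equation}
Let $\pi^\star$ choose a minimizing action in each state. Then $P_{\pi^\star}h\le(1-1/\kappa_3)h+\zeta^\star$, so $\E[c(q_k)]\le2\E[h(s_k)]$ is bounded in $k$. Summing~\eqref{acoe} along the run gives
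\begin{equation}\label{Sup}
S_K(\pi^\star)\le K\zeta^\star+h(s_1)\le K\zeta^\star+\kappa_3c(q_1).
\end{equation}

Now let $\pi$ be any policy, and put $d_K=S_K(\pi)-K\zeta^\star$, with $d_0=0$. Only finitely many states are reachable by a given time, so all expectations below are finite. By~\eqref{acoe},
\[
d_K\ge h(s_1)-\E[h(s_{K+1})]\ge-\kappa_3\E[c(q_{K+1})]=-\kappa_3(d_{K+1}-d_K+\zeta^\star).
\]
Thus $d_{K+1}\ge(1-1/\kappa_3)d_K-\zeta^\star$, and induction gives $d_K\ge-\kappa_3\zeta^\star$ for all $K$. With~\eqref{Sup}, this proves $\zeta(\pi)\ge\zeta^\star=\zeta(\pi^\star)$. It also proves~\eqref{horizon}, with $\kappa=\kappa_3(1+\zeta^\star/c(1))$. \hfill$\square$

\section*{Appendix C: Proof of Theorem~\ref{thm:closed}}
We first study the best division of a known set of slots into packets. Define $\hat G(\zero)=1$ and, for $\Om\ne\zero$,
\begin{equation}
\hat G(\Om)\triangleq\min\Big\{\prod_{l}G(\Om^{(l)}):\ \sum_l\Om^{(l)}=\Om,\ \ \Om^{(l)}\in\mathbb{N}_0^B\setminus\{\zero\}\Big\}.
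\end{equation}
The function $\hat G$ is submultiplicative and $\hat G\le G$, with equality if $G$ is submultiplicative.

\begin{lemma}\label{lem:gelfand}
\normalfont
Let $\omega_n\triangleq\max_i\E_i[\hat G(\Ga_n)]$. Then $\omega_n^{1/n}\to\lambda^\circ$.
\end{lemma}
\begin{proof}
For $\bz\in\mathcal{Z}$ we have $\hat G(\Om)\ge\bz^{\Om}$, so $\liminf\omega_n^{1/n}\ge\lambda^\circ$ by~\eqref{tilt}.

For the reverse bound, we use three facts about complex Banach algebras with unit~\cite[Theorems 10.7, 10.13 and 11.5]{rudin}. A character, i.e., a nonzero multiplicative linear functional $\chi$, satisfies $|\chi(x)|\le\|x\|$. The sequence $\|x^n\|^{1/n}$ converges to the largest modulus in the spectrum of $x$. In a commutative algebra, every noninvertible element is sent to zero by some character.

Let $\mathcal{B}$ be the space of formal series $x=\sum_{\Om}x_{\Om}X^{\Om}$ with complex coefficients, indexed by the $\Om$ with $\hat G(\Om)>0$, for which
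\[
\|x\|\triangleq\sum_{\Om}|x_{\Om}|\,\hat G(\Om)<\infty .
\]
Multiply by the rule $X^{\Om}X^{\Om'}=X^{\Om+\Om'}$, and read $X^{\Om}$ as $0$ when $\hat G(\Om)=0$. This is consistent because $\hat G(\Om)=0$ implies $\hat G(\Om+\Om')=0$. Since $\hat G$ is submultiplicative, $\mathcal{B}$ is a commutative Banach algebra with unit $X^{\zero}$. The $B\times B$ matrices over $\mathcal{B}$ form a Banach algebra under the norm $\|\mathbf{H}\|=\max_i\sum_j\|H_{i,j}\|$.

Take $H_{i,j}=p_{i,j}X^{\one_i}$. The $(i,j)$ entry of $\mathbf{H}^n$ is $\E_i[X^{\Ga_n};\,\Xi_{n+1}=j]$. Its coefficients are nonnegative, so $\|\mathbf{H}^n\|=\omega_n$. It remains to show that every $\xi$ in the spectrum of $\mathbf{H}$ has $|\xi|\le\lambda^\circ$.

The matrix $\xi\mathbf{I}-\mathbf{H}$ is not invertible. By the adjugate formula, its determinant is not invertible in $\mathcal{B}$, so some character $\chi$ sends the determinant to zero. Hence $\xi$ is an eigenvalue of the complex matrix with entries $p_{i,j}\chi(X^{\one_i})$. Put $z_i=|\chi(X^{\one_i})|$. For every $\Om$,
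\[
\bz^{\Om}=|\chi(X^{\Om})|\le\hat G(\Om)\le G(\Om),
\]
so $\bz\in\mathcal{Z}$. Replacing the entries of a matrix by their moduli cannot reduce its spectral radius. Therefore $|\xi|\le\rho(\bPi\diag(\bz))\le\lambda^\circ$.
\end{proof}

We now prove the theorem. Fix $\bz\in\mathcal{Z}$ and a restart rule $\varphi$. Given the channel path, a run of $n$ failures that starts with a new packet splits the slots into packets whose counters $\Om^{(l)}$ sum to $\Ga_n$. Its conditional probability is $\prod_lG(\Om^{(l)})\ge\bz^{\Ga_n}$. Thus $\|\bM_\varphi^n\|_\infty\ge\max_i\E_i[\bz^{\Ga_n}]$, and~\eqref{tilt} gives $\rho(\bM_\varphi)\ge\rho(\bPi\diag(\bz))$. So $\lambda^\star\ge\lambda^\circ$.

For an order-free scheme, \eqref{never} reads
\begin{equation}\label{neverG}
(\lambda^\star)^n\le\max_i\E_i[G(\Ga_n)].
\end{equation}
In case (a), this gives $\lambda^\star\le\inf_nG(n)^{1/n}$, and the right-hand side is $\lambda^\circ$ by~\eqref{lamcirc}. In case (b), the right-hand side of~\eqref{neverG} is $\omega_n$, and Lemma~\ref{lem:gelfand} gives $\lambda^\star\le\lambda^\circ$. In case (c), \eqref{neverG} and~\eqref{tilt} give $\lambda^\star\le\rho(\bPi\diag(\bz))$, which is at most $\lambda^\circ$ because $\bz\in\mathcal{Z}$. \hfill$\square$

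\section*{Appendix D: Proof of Proposition~\ref{prop:sub}}
We use $V$, $h$ and the constants of Appendix B for the given rule $\varphi$. Choose $\eta>1$ with $\theta\triangleq\eta(1-1/(2\kappa_3))<1$. Define
\[
U(s)=\eta^qh(s)\ \text{ if }q<N,\qquad U(s)=\eta^qV(s)/(2\kappa_1)\ \text{ if }q\ge N.
\]
By~\eqref{Vbound} and~\eqref{acoe}, we have $\eta^qc/(2\kappa_1)\le U\le\eta^qh$ everywhere.

The age rises by at most one per slot. For $q<N$, \eqref{acoe} therefore gives
\[
P_{\pi_N}U\le\eta^{q+1}(h-c+\zeta^\star)\le\theta U+\eta^{q+1}\big(\zeta^\star-c(q)/2\big)^+ ,
\]
and the last term vanishes for all but finitely many $q$. For $q\ge N$, we use~\eqref{Vfail} and the fact that a success leaves an age of at most $m$:
\[
P_{\pi_N}U\le\eta^{q+1}\frac{V-c}{2\kappa_1}+\eta^m\kappa_3c(m)\le\theta U+\eta^m\kappa_3c(m).
\]
So $P_{\pi_N}U\le\theta U+\kappa_4$, with $\kappa_4$ independent of $N$. Under $\pi_N$, it follows that
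\begin{equation}\label{subtail}
\limsup_{k\to\infty}\E[c(q_k);\,q_k\ge N]\le\frac{2\kappa_1\kappa_4}{1-\theta}\,\eta^{-N}.
\end{equation}
By~\eqref{acoe}, the function $c+P_{\pi_N}h-h-\zeta^\star$ equals $P_{\pi_N}h-P_{\pi^\star}h$. It is zero for $q<N$. For $q\ge N$, it is at most $\kappa_3c(q+1)\le\kappa_3\kappa_0c(2)c(q)$. Summing along the run of $\pi_N$, dividing by $K$, and using $h\ge0$ and~\eqref{subtail} gives the result. \hfill$\square$

\section*{Appendix E: Proof of Theorem~\ref{thm:parallel}}
\emph{Step 1. Necessity.}
Suppose $\alpha\lambda^\circ\ge1$, and let $\bz$ attain the maximum in~\eqref{lamcirc}. Fix any policy, possibly one that knows the channel path. The event $q_{k+n}>n$ says that no packet generated in slots $k,\dots,k+n-1$ is decoded within those slots.

Condition on the whole channel path, on the sensor's randomization, and on the uniform variables of all packets generated before slot $k$. The run in which all later packets fail is then determined. It assigns some of the $n$ slots to later packets, with final counters $\Om^{(l)}$. Its conditional probability is
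\[
\prod_lG(\Om^{(l)})\ge\prod_l\bz^{\Om^{(l)}}\ge\prod_{t=k}^{k+n-1}z_{\Xi_t},
\]
where the last inequality uses $z_i\le1$.

By the Perron--Frobenius theorem, $\diag(\bz)\bPi^T$ has a nonnegative eigenvector $\mathbf{e}$ with eigenvalue $\lambda^\circ$ and $\max_ie_i=1$. Then $\E_i[\bz^{\Ga_n}]\ge(\lambda^\circ)^ne_i$ and $\lambda^\circ e_i\le\sum_jp_{i,j}e_j$. Hence~\eqref{tail} holds with $\lambda=\lambda^\circ$, and Lemma~\ref{lem:div} gives $\E[c(q_K)]\to\infty$.

\emph{Step 2. A causal policy.}
Suppose $\alpha\lambda^\circ<1$. By Lemma~\ref{lem:gelfand}, there are $N\in\mathbb{N}$ and $\omega>0$ with $\omega_N\le\omega<\alpha^{-N}$. Choose $n>BN$ so large that
\begin{equation}\label{eps}
\varepsilon\triangleq\binom{n}{BN}\omega^{\,n-BN}<\alpha^{-nN}.
\end{equation}
This is possible because the binomial coefficient is polynomial in $n$ and $\omega\alpha^N<1$.

Divide time into frames of $F=nN$ slots, and each frame into $n$ blocks of $N$ slots. Let $\Ga^{(d)}$ count the channel states in block $d$ of a frame. When block $d$ ends, the sensor computes a partition of its slots into \emph{groups} that attains $\hat G(\Ga^{(d)})$.

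Within a frame, consider the slot holding the $l$th occurrence of channel state $i$. Its \emph{successor} is the slot holding the $(l+N)$th occurrence of $i$ in that frame, if there is one. A successor has the same channel state and comes at least $N$ slots later, so it lies in a later block. Each slot is the successor of at most one slot.

The sensor assigns one packet to each group, and sends it in the successors of the group's slots. The packet is generated in the first of these slots and retransmitted in the others. If a slot is not a successor, or if its assigned packet is already decoded, the sensor sends a new packet and never retransmits it. This policy is causal: on seeing the current channel state, the sensor knows which earlier slot the current one succeeds, and that slot's block has already been partitioned. All buffers are cleared at the end of the frame, so $F$ buffers suffice.

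\emph{Step 3. Sufficiency.}
Say that a frame fails if none of its packets is decoded. Only the last $N$ occurrences of each channel state lack a successor. Hence there is a set $\mathcal{I}$ of $BN$ blocks, depending on the channel path, outside which every slot has a successor. For a block $d\notin\mathcal{I}$, each group's packet is scheduled in exactly the channel states of that group, possibly in another order. Since the scheme is order-free, the frame fails with conditional probability at most $\prod_{d\notin\mathcal{I}}\hat G(\Ga^{(d)})$, given the channel path and the earlier frames.

We bound this product by its sum over all sets $\mathcal{I}$ of size $BN$. For a fixed set, the Markov property and the definition of $\omega_N$ bound its expectation, given the earlier frames, by $\omega^{n-BN}$. So each frame fails with probability at most $\varepsilon$, whatever happened before it.

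Let $\nu_k$ be the number of consecutive failed frames, counted backward from the last frame completed before slot $k$. Then $\Prb[\nu_k\ge j]\le\varepsilon^j$ and $q_k\le q_1+(\nu_k+2)F$. Therefore
\[
\sup_k\E[c(q_k)]\le\sum_{j\ge0}\varepsilon^j\,c\big(q_1+(j+2)F\big),
\]
which is finite by~\eqref{eps} and Lemma~\ref{lem:cost}. \hfill$\square$

\end{document}
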